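# The Computational Price of Bandit Feedback in Multiclass and Sparse Contextual Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether the fast rates for contextual bandits with sparse rewards can be attained in polynomial time. For $K$ actions and reward vectors of $L_1$-norm at most $s$, Erez et al. (2026) showed that $O((s/\varepsilon^2+K/\varepsilon)\log|\Pi|)$ samples suffice to compete with a policy class $\Pi$. In multiclass classification, bandit feedback therefore costs only a constant factor once $\varepsilon\le 1/K$.

We show that for efficient learners it can cost a factor of nearly $K$. Assuming one-way functions, for every $\eta>0$ we construct classes that a polynomial-time learner with full information learns, on every distribution, from $O(s\log|\Pi|/\varepsilon^2)$ samples, while every polynomial-time learner with bandit feedback needs
$$\Omega\Big(K^{1-\eta}\cdot\frac{s\log|\Pi|}{\varepsilon^2}\Big)$$
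samples. The same class works for every $s$ and every inverse-polynomial $\varepsilon$, so no polynomial lower-order term can absorb the loss. The exponent of $K$ is optimal up to $\eta$. The construction combines a random tree code with a chain of pseudorandom keys.

## 1 Introduction

In the stochastic contextual bandit problem, a learner sees i.i.d. contexts, chooses one of $K$ actions for each, and observes only the reward of that action. It must output a policy whose expected reward is within $\varepsilon$ of the best in a class $\Pi$. A basic question is how many more samples this takes than learning from entire reward vectors.

The question is sharpest for *bandit multiclass classification* (Kakade et al., 2008), where exactly one action is correct. A uniform guess reveals the label with probability $1/K$. Hence any full-information learner can be run with bandit feedback using $O(K)$ times as many samples (Daniely et al., 2011). This reduction preserves computational efficiency.

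Statistically, the reduction is wasteful. Erez et al. (2024b) obtained sample complexity $O((K^9+1/\varepsilon^2)\log|\Pi|)$, and Erez and Koren (2025) extended the result to rewards of $L_1$-norm at most $s$. Erez et al. (2026) then proved the bound
$$O\Big(\Big(\frac{s}{\varepsilon^2}+\frac K\varepsilon\Big)\log|\Pi|\Big)\tag{1}$$
at constant confidence. These algorithms either maintain a weight for every policy or call an oracle for empirical risk minimization (ERM) over $\Pi$. Some computational hypothesis is unavoidable, since $\Pi$ may be hard to learn even with full information. The natural hypothesis is that it is not:

> *If an efficient full-information learner attains the rate (1), does an efficient bandit learner attain it too?*

In this work we show that the answer is no. In general, efficient learners cannot substantially improve on uniform exploration.

### 1.1 Summary of contributions

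Our main result is the following. The computational model is given in Section 2.

**Theorem 1.** *Assume that one-way functions secure against polynomial-size circuits exist, and fix $\eta\in(0,1)$. For infinitely many $K$ there are an integer $d\le K^5$ and an efficiently evaluable class $\Pi$ with $K$ actions and $d\le\log_2|\Pi|\le2d$, such that the following hold for all $1\le s\le K$ and $0<\varepsilon\le1/8$.*

*(a) An efficient full-information learner has sample complexity $O(sd/\varepsilon^2)$.*

*(b) An efficient bandit learner has sample complexity $O(Ksd/\varepsilon^2)$.*

*(c) For every constant $c$, if $K$ is large enough and $\varepsilon\ge K^{-c}$, every bandit learner of size at most $K^c$ needs more than $K^{1-\eta}sd/\varepsilon^2$ samples. For $s=1$ this holds already for one-hot rewards.*

The theorem has three consequences.

- **Bandit feedback and efficiency are each free, but together cost nearly $K$.** Our class shatters $d$ points, so the standard lower bound $\Omega(d/\varepsilon^2)$ applies. For multiclass classification with inverse-polynomial $\varepsilon\le1/K$, Theorem 1 and (1) give:

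| | Full information | Bandit feedback |
|---|---|---|
| Unbounded time | $\Theta(d/\varepsilon^2)$ | $\Theta(d/\varepsilon^2)$ |
| Polynomial time | $\Theta(d/\varepsilon^2)$ | between $K^{1-\eta}d/\varepsilon^2$ and $O(Kd/\varepsilon^2)$ |

- **The loss is in the leading term.** For constants $C,\zeta>0$, no efficient bandit learner has sample complexity $O(K^{1-2\eta}sd/\varepsilon^2+K^C/\varepsilon^{2-\zeta})$. To see this, take $\varepsilon=K^{-C/\zeta}$ in (c).

- **The ERM oracle cannot be weakened to a learner.** The oracle of Erez et al. (2024b) cannot be replaced by an efficient improper agnostic learner, even one with optimal sample complexity.

Part (c) needs a complexity assumption. If $\mathsf P=\mathsf{NP}$, the ERM oracle is efficient, and the algorithm of Erez et al. (2024b) violates (c) at $\varepsilon=K^{-5}$. The degrees of the polynomials in our running times depend on $\eta$.

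### 1.2 Technical overview

It is easy to hide a pseudorandom policy from an efficient learner. The difficulty is to do so while keeping (a), which concerns *every* distribution. Suppose, for instance, that a label consists of one bit of an encoding of the key, followed by a pseudorandom string. A distribution can overwrite that bit with zero. This erases the encoding, yet the policy still has accuracy about $1/2$.

**A code with many scales.** We write an action as $\ell$ symbols from $[q]$ and divide the contexts into $n$ blocks. Each block is organized as a $q$-ary tree. The $j$-th symbol of the action depends on a share of a key and on a *pad* stored at level $j$ of the tree. The first $j$ symbols take $q^j$ values and depend on about $q^{j-1}$ pads. Both bounds exploit this balance.

**Upper bound via list decoding.** In each block, the full-information learner computes a short list of shares. If the true share is missing from the list, we show that the learner can compete in that block without the key. If the true share appears in many lists, Reed–Solomon list decoding recovers the key. Only about a $1/K$ fraction of the blocks escapes both arguments, and we can afford to learn those blocks from scratch.

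**Lower bound via truncated hybrids.** A bandit learner gains information about a level-$j$ pad only when it guesses the first $j-1$ symbols correctly. Such rounds become rarer with depth, at the same rate as they become more informative. An adaptive learner might raise their frequency by using what it has learned higher in the tree. We rule this out by giving each node a budget, removing the nodes one at a time, and showing that the budgets are almost never exhausted.

**Avoiding circularity.** The pads hide a key, and they must themselves be generated from a key. We use a chain of keys, in which each key generates the pads that hide the next one. An ordinary pseudorandom generator then suffices.

### 1.3 Related work

**Sparse rewards and bandit classification.** The closest works are Erez et al. (2024b, 2026), whose guarantees our result delimits. Erez et al. (2024a) showed that sparsity does not improve *regret* for large classes. Hanneke et al. (2026) studied the realizable sample complexity of individual classes. The lower bounds in these works are information-theoretic.

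**Computational sample complexity.** Decatur, Goldreich and Ron (1999) combined pseudorandom generators with codes for the wiretap channel (Wyner, 1975) to show that efficient learners can need more samples than unrestricted ones. We borrow this idea. Agnostic gaps were given by Shalev-Shwartz, Shamir and Tromer (2012) and by Daniely, Linial and Shalev-Shwartz (2013). All of these gaps arise with full information, where our multiclass problem has none. Key chains that can only be followed forward appear in the separations of Blum (1994) and Bun (2020).

**Hardness of exploration.** Golowich, Moitra and Rohatgi (2024) separate reinforcement learning from regression cryptographically. Brukhim et al. (2025) give structured bandit problems that are hard despite efficient ERM. These are superpolynomial separations in running time, which uniform guessing rules out in multiclass PAC learning.

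**Codes.** Our tree code is a variant of superposition coding (Cover, 1972). The $L_2$ threshold defining our lists is modeled on soft-decision list decoding (Guruswami and Sudan, 1999; Koetter and Vardy, 2003).

## 2 Problem setup

**Contextual bandits.** Let $\mathcal X$ be a context space and $\mathcal A$ a set of $K$ actions. Each round draws $(x,r)$ from an unknown distribution $\mathcal D$ on $\mathcal X\times[0,1]^{\mathcal A}$. A *full-information* learner observes $(x,r)$. A *bandit* learner observes $x$, chooses $a$, and observes $r(a)$.

The reward of a possibly randomized policy is $R_{\mathcal D}(\pi)=\mathbb E[r(\pi(x))]$. The distribution is *$s$-sparse* if $\|r\|_1\le s$ almost surely. On every $s$-sparse distribution, with probability at least $2/3$, the learner must output $\hat\pi$ with
$$R_{\mathcal D}(\hat\pi)\ge\max_{\pi\in\Pi}R_{\mathcal D}(\pi)-\varepsilon.$$
The output need not belong to $\Pi$.

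**Computation.** Our classes have public descriptions of length $\mathrm{poly}(K)$. Given the description, a policy can be evaluated from its index in time $\mathrm{poly}(K)$. An *efficient* learner receives the description, runs in time $\mathrm{poly}(K,1/\varepsilon)$, and outputs a circuit for $\hat\pi$. The lower bound also covers nonuniform learners: a learner of *size* $K^c$ is a randomized interactive circuit of that size that outputs a circuit for $\hat\pi$.

**Tools.** We use two published results.

**Fact 1** (Håstad, Impagliazzo, Levin and Luby, 1999). *Under the assumption of Theorem 1, for every polynomial $p$ there is a polynomial-time map $G:\{0,1\}^q\to\{0,1\}^{p(q)}$ with the following property. For every $c$ and all large $q$, no circuit of size $q^c$ distinguishes $G$ of a uniform seed from a uniform string with advantage more than $q^{-c}$.*

**Fact 2** (Guruswami and Sudan, 1999). *Given $P$ distinct pairs in $\mathbb F^2$, for a finite field $\mathbb F$, and positive integers $k$ and $t>\sqrt{kP}$, one can list in time $\mathrm{poly}(P,|\mathbb F|)$ all polynomials of degree at most $k$ whose graphs contain at least $t$ of the pairs.*

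## 3 A policy class via tree codes and key chains

Fix $\ell=\lceil9/\eta\rceil$. Let $q$ be a power of two, sufficiently large in terms of $\ell$. Set
$$\mathcal A=[q]^\ell,\qquad K=q^\ell,\qquad W=K^{16},\qquad n=K^4,\qquad d=q^6n,$$
and let $\mathbb F$ be the field with $K^3$ elements. These sizes are polynomial in $q$, so their logarithms are $o(q)$.

**The tree code.** Let $V$ be the tree of words over $[q]$ of length less than $\ell$. A word of length $j-1$ is a node of *level* $j$. Note that $|V|\le2K/q$.

Let $U=[q]^{\ell-1}\times[qW^2]$, so that each leaf carries $qW^2$ points. For $u\in U$, let $v_1(u),\dots,v_\ell(u)$ be the path from the root to its leaf. Let $U_v$ be the set of points whose path contains $v$.

The code is specified by public tables $\tau_j:U\times\mathbb F\times[W]\to[q]$, for $j\in[\ell]$. A *share* $\sigma\in\mathbb F$ and *pads* $\mathbf w\in[W]^V$ define a map $U\to\mathcal A$ by
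$$f_{\sigma,\mathbf w}(u)=\big(\tau_j(u,\sigma,w_{v_j(u)})\big)_{j=1}^{\ell}.$$
The set $\mathcal F$ of these maps satisfies $\ln|\mathcal F|\le\ln|\mathbb F|+|V|\ln W\le K/2$.

For a weight function $\omega:U\times\mathcal A\to[0,\infty)$, write $\omega(f)=\sum_u\omega(u,f(u))$ and define
$$L(\omega)=\Big\{\sigma:\ \max_{\mathbf w}\omega(f_{\sigma,\mathbf w})>q^2\Big(\|\omega\|_2+\frac{\|\omega\|_1}{K}\Big)\Big\}.$$
For real functions on $U_v\times[q]$, use the inner product $\langle\psi,\psi'\rangle_v=\mathbb E_{u\sim U_v}\sum_{c\in[q]}\psi(u,c)\psi'(u,c)$.

**Lemma 1.** *Uniformly random tables have both of the following properties with probability $1-o(1)$.*

*(P1) Every weight function $\omega$ has $|L(\omega)|\le qK$.*

*(P2) For all $v,j,\sigma$, the functions $\phi_w(u,c)=\mathbf 1\{\tau_j(u,\sigma,w)=c\}-1/q$, for $w\in[W]$, satisfy*
$$\Big\|\sum_wy_w\phi_w\Big\|_v^2\le2\sum_wy_w^2\quad\text{and}\quad\sum_w\langle\psi,\phi_w\rangle_v^2\le2\|\psi\|_v^2\qquad\text{for all }y,\psi.$$

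The proof is in Appendix A. We fix such tables from now on.

For integer weights, $\max_{\mathbf w}\omega(f_{\sigma,\mathbf w})$ and a maximizer can be found by dynamic programming. A state is a node $v$ together with the pads of its strict ancestors. Its value is the maximum over $w_v$ of the sum of its children's values; at a leaf, the sum is instead $\sum_{u\in U_v}\omega(u,f_{\sigma,\mathbf w}(u))$. There are at most $|V|W^\ell$ states. Thus both $L(\omega)$ and ERM over $\mathcal F$ are computable in polynomial time.

**The class.** A *block* is a copy of $U$ indexed by $g=(i,\xi)\in[K]\times\mathbb F$. There are $n$ blocks. Those with first index $i$ form *segment* $i$. The context space consists of the blocks and $d$ additional *free points*.

Let $G$ be a generator from Fact 1 with the appropriate output length. A seed $z_0\in\{0,1\}^q$ determines keys $z_i\in\{0,1\}^q$ and pads through
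$$\big(z_i,(\mathbf w_{i,\xi})_{\xi\in\mathbb F}\big)=G(z_{i-1}),\qquad i=1,\dots,K.$$
Let $P_z$ be the polynomial over $\mathbb F$ of degree less than $q$ whose coefficients are the bits of $z$. On block $(i,\xi)$, a policy with seed $z_0$ acts as
$$f_{P_{z_i}(\xi),\ \mathbf w_{i,\xi}}.$$
On each free point, it chooses arbitrarily between two fixed actions. Let $\Pi$ be the set of all these policies.

We have $2^d\le|\Pi|\le2^{d+q}$ and $d\le K^5$. The key $z_i$ determines the policy on all segments after $i$. The free points serve only to make $\log|\Pi|$ match the cost of the efficient full-information learner. The gap between Theorem 1(a) and (c) does not depend on them.

## 4 Full-information upper bound via list decoding

We first round each reward coordinate to a random bit with the same mean. This preserves $R_{\mathcal D}$ and $\mathbb E\|r\|_1$.

---

**Algorithm 1: Predict or decode**

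**Input:** three independent samples $S_1,S_2,S_3$, each of size $m$.

**Phase I.** For each block $g$:

1. Let $N_g(u,a)$ be the total reward of action $a$ at context $(g,u)$ in $S_1$. Let $\hat a_u$ maximize $N_g(u,\cdot)$, and set
$$b_u=\Big\lfloor\sqrt{N_g(u,\hat a_u)}\Big\rfloor,\qquad A_u=\{a:N_g(u,a)\ge b_u^2/4\}.$$
Call $u$ *peaked* if $b_u\ge q$ and $|A_u|\le K/(2q^2)$.
2. Compute $L_g=L(\omega)\cup L(\omega')$, where
$$\omega(u,a)=b_u\mathbf 1\{u\text{ is peaked},\ a\in A_u\},\qquad\omega'(u,a)=\min\{N_g(u,a),9q^2\}.$$
3. Form two candidates using $S_2$. The first, $\hat f_g$, maximizes empirical reward over $\mathcal F$ on the block. The second, $\tilde f_g$, plays $\hat a_u$ at peaked points. On the remaining points, it follows a member of $\mathcal F$ that maximizes empirical reward on those points.

**Phase II.** For each segment $i$, find all keys $z$ such that $P_z(\xi)\in L_{(i,\xi)}$ for at least $2qK^2$ values of $\xi$. Run the chain forward from each such key. Add the resulting maps to the candidates of the blocks in later segments.

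**Return:** on each block, the candidate with the highest empirical reward in $S_3$; on each free point, the better of its two actions in $S_3$.

---

By (P1), a segment has at most $2qK^4$ pairs $(\xi,\sigma)$ with $\sigma\in L_{(i,\xi)}$. Since $2qK^2>\sqrt{(q-1)\cdot2qK^4}$, Fact 2 implements Phase II. The algorithm runs in time $\mathrm{poly}(K,m)$ and produces $\mathrm{poly}(q)$ candidates.

**Theorem 2.** *Suppose $\mathbb E\|r\|_1\le s$, where $s>0$ is arbitrary. With probability at least $9/10$, Algorithm 1 returns $\hat\pi$ with*
$$\max_{\pi\in\Pi}R_{\mathcal D}(\pi)-R_{\mathcal D}(\hat\pi)\le33\sqrt{\frac{sd}{m}}+\frac dm.$$

This gives Theorem 1(a). For (b), play a uniform action $a$ and give Algorithm 1 the reward vector $r(a)e_a$. This divides the reward of every policy, and also $\mathbb E\|r\|_1$, by $K$. The suboptimality for the original rewards is therefore at most $33\sqrt{Ksd/m}+Kd/m$.

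The main step toward Theorem 2 concerns one block. Let $\lambda_g=\mathbb E N_g$, so that $\lambda_g(f)/m$ is the reward earned on block $g$ by playing $f$.

**Lemma 2.** *Fix a block $g$ and $f^\star=f_{\sigma,\mathbf w}$. With probability at least $1-\mathrm{poly}(q)e^{-q}$, both of the following hold:*

*(i) $\lambda_g(f^\star)-\lambda_g(\hat f_g)\le4\sqrt{K\|\lambda_g\|_1}$.*

*(ii) If $\sigma\notin L_g$, then $\lambda_g(f^\star)-\lambda_g(\tilde f_g)\le7q^3\big(\sqrt{\|N_g\|_1}+1\big)$.*

Thus, whenever the list misses the true share, the factor $\sqrt K$ improves to $q^3$. Lemma 2 and Theorem 2 are proved in Appendix B.

## 5 Bandit lower bound via truncated hybrids

In the hard distributions, the context is uniform over the union of the blocks and the rewards are binary. Fix $1/K\le\theta\le1/4$ and $0<\gamma\le1/2$. A block is *null* if all its mean rewards equal $\theta$. It is *planted with $f$* if the mean reward of $a$ at $u$ is
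$$\theta+\gamma\big(\mathbf 1\{a=f(u)\}-1/K\big).\tag{2}$$

The core of the lower bound is unconditional: a block with truly random pads cannot be detected.

**Theorem 3.** *Fix a block $g$, a share $\sigma$, and arbitrary mean rewards outside $g$. In one experiment, $g$ is planted with $f_{\sigma,\mathbf w}$, where $\mathbf w$ is drawn uniformly before the interaction. In the other, $g$ is null. If*
$$T\le\frac{\theta K^2n}{4q^2\gamma^2},$$
*then the $T$-round transcripts of any bandit learner in the two experiments, including its coins, are within total variation distance $K^{-5}$.*

The threshold comes from the following calculation. A round reaches a given level-$j$ node with probability $1/(nq^{j-1})$. An uninformed guess has the correct first $j-1$ symbols with probability $q^{-(j-1)}$. When both happen, the node's pad changes the mean reward by at most $\gamma q^j/K$, while the variance is at least $\theta/2$. The information collected about the pad should therefore be at most of order
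$$\frac{T}{nq^{2(j-1)}}\cdot\frac{\gamma^2q^{2j}}{\theta K^2}=\frac{Tq^2\gamma^2}{\theta K^2n},$$
at every level. Appendix C turns this estimate into a proof for adaptive learners. Applying it along the key chain gives our lower bound.

**Theorem 4.** *Fix $c$ and let $q$ be sufficiently large. For all $1\le s\le K$ and $K^{-c}\le\varepsilon\le1/8$, every bandit learner for $\Pi$ of size at most $K^c$ needs more than*
$$\frac{K}{300q^8}\cdot\frac{sd}{\varepsilon^2}$$
*samples. This holds even when every reward vector is binary with exactly $\lceil s/4\rceil$ ones.*

Since $300q^8\le q^9\le K^\eta$, Theorem 1(c) follows.

## A Proofs for Section 3

**Proof of Lemma 1.**

*(P1) for sets.* Let $S\subseteq U\times\mathcal A$ have size $k\ge1$, and put $h=\sqrt k+k/K$. Call $\sigma$ *bad for $S$* if, for some $\mathbf w$, the graph of $f_{\sigma,\mathbf w}$ contains at least $6qh$ elements of $S$.

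Let $j\in[\ell]$ be least with $q^{2j}\ge k$, and take $j=\ell$ if there is none. Then $q^j\le qh$ and $k/q^j\le h$. The first $j$ levels have at most $2q^{j-1}$ nodes. Their pads can be chosen in at most $W^{2q^{j-1}}\le2^{q^j}\le2^{qh}$ ways.

Fix $\sigma$ and these pads. Over the random tables, the prefixes $f_{\sigma,\mathbf w}(u)_{\le j}$ are independent across $u$ and uniform in $[q]^j$. Let $X$ count the points $u$ whose prefix equals $a_{\le j}$ for some $(u,a)\in S$. Then $X$ bounds the agreement with $S$ for every choice of the deeper pads. It is a sum of independent indicators with $\mathbb EX\le k/q^j\le h$.

The Chernoff bound $\Pr[X\ge t]\le2^{-t}$, valid for $t\ge6\mathbb EX$, and a union bound over the pads show that $\sigma$ is bad with probability at most $2^{-5qh}$. Different shares use disjoint table entries, so these events are independent. Since $Kh\ge K+k$, the probability that some set has $K$ bad shares is at most
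$$\sum_{k\ge1}(K|U|)^k\,|\mathbb F|^K\,2^{-5q(K+k)}\le\sum_{k\ge1}2^{-4q(K+k)}=o(1).$$

*(P1) for weights.* Assume that every nonempty set has fewer than $K$ bad shares. The list $L(0)$ is empty. For $\omega\ne0$ and $i\in[q]$, put $c_i=2^{-i}\|\omega\|_\infty$ and $S^{(i)}=\{(u,a):c_i<\omega(u,a)\le2c_i\}$. Entries outside these sets contribute at most $|U|2^{-q}\|\omega\|_\infty\le\|\omega\|_2$ to any $\omega(f)$.

At most $qK$ shares are bad for some nonempty $S^{(i)}$. For any other share and any pads, Cauchy–Schwarz gives
$$\omega(f_{\sigma,\mathbf w})\le\|\omega\|_2+12q\sum_{i=1}^qc_i\Big(\sqrt{|S^{(i)}|}+\frac{|S^{(i)}|}K\Big)\le(1+12q^{3/2})\|\omega\|_2+\frac{12q}{K}\|\omega\|_1.$$
Such a share is not in $L(\omega)$.

*(P2).* The Gram matrix of the functions $\phi_w$ has entries
$$\langle\phi_w,\phi_{w'}\rangle_v=\Pr_{u\sim U_v}[\tau_j(u,\sigma,w)=\tau_j(u,\sigma,w')]-1/q.$$
Its diagonal entries lie in $[0,1]$. As $|U_v|\ge qW^2$, Hoeffding's inequality shows that an off-diagonal entry exceeds $1/W$ in absolute value with probability at most $2e^{-2q}$. There are $\mathrm{poly}(q)$ entries over all $v,j,\sigma$.

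So, with probability $1-o(1)$, all these matrices have absolute row sums at most $2$, and hence operator norm at most $2$. This bounds the squared norms of the map $y\mapsto\sum_wy_w\phi_w$ and of its adjoint by $2$, which is (P2). ∎

## B Proofs for Section 4

**Proof of Lemma 2.** Drop the subscript $g$, and write $M=\|N\|_1$ and $\beta=\sqrt q$. Part (i) follows from Lemma 4 in Appendix D with parameter $\sqrt K$, since $\ln|\mathcal F|\le K/2$ and $\lambda(f^\star)\le\|\lambda\|_1$.

For (ii), define the deterministic set $E=\{u:\lambda(u,f^\star(u))\le4q^2\}$. By Lemma 3, except with probability $\mathrm{poly}(q)e^{-q}$,
$$\big|\sqrt{N(u,a)}-\sqrt{\lambda(u,a)}\big|\le\beta\quad\text{for all }u,a,\tag{3}$$
$$\sum_{u\in E}\lambda(u,f^\star(u))\le2\sum_{u\in E}N(u,f^\star(u))+2q.\tag{4}$$
Assume (3), (4) and $\sigma\notin L(\omega)\cup L(\omega')$. There are three kinds of points.

*Peaked points.* By (3), every action $a$ satisfies
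$$\lambda(u,a)-\lambda(u,\hat a_u)\le4\beta\sqrt{N(u,\hat a_u)}\le8\beta b_u.$$
If $a\notin A_u$, then, using $b_u\ge q$, this difference is at most
$$(b_u/2+\beta)^2-(b_u-\beta)^2=-\tfrac34b_u^2+3\beta b_u\le-8\beta b_u.$$
In both cases it is at most $8\beta(2\omega(u,a)-b_u)$.

The definitions of $A_u$ and of a peaked point give $\|\omega\|_2^2\le4M$ and $\|\omega\|_1\le\frac K{2q^2}\sum_{u\text{ peaked}}b_u$. Since $\sigma\notin L(\omega)$,
$$2\omega(f^\star)\le4q^2\sqrt M+\sum_{u\text{ peaked}}b_u.$$
Hence $\tilde f$ loses at most $32q^{5/2}\sqrt M$ against $f^\star$ on the peaked points.

*Other points with $b_u\ge q$.* Here $\sum_aN(u,a)\ge|A_u|b_u^2/4\ge Kb_u^2/(8q^2)$. By (3),
$$\lambda(u,f^\star(u))\le(b_u+1+\beta)^2\le4b_u^2\le\frac{32q^2}{K}\sum_aN(u,a).$$
These points contribute at most $32q^2M/K$ to $\lambda(f^\star)$.

*Points with $b_u<q$.* All counts at such a point are below $q^2$, so (3) places it in $E$. For $u\in E$, (3) also gives $N(u,f^\star(u))\le9q^2$. Thus the right side of (4) is at most $2\omega'(f^\star)+2q$.

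We have $\|\omega'\|_2\le3q\sqrt M$, $\|\omega'\|_1\le M$ and $\sigma\notin L(\omega')$. So these points contribute at most $6q^3\sqrt M+2q^2M/K+2q$ to $\lambda(f^\star)$.

*Conclusion.* The points that are not peaked contribute at most $y_1+y_2$ to $\lambda(f^\star)$, where
$$y_1=6q^3(\sqrt M+1),\qquad y_2=34q^2M/K.$$
This set of points is determined by $S_1$. We may therefore apply Lemma 4 to it, with sample $S_2$ and parameter $\sqrt K$. The function $y\mapsto\min\{y,4\sqrt{Ky}\}$ is increasing and subadditive, so $\tilde f$ loses at most
$$y_1+4\sqrt{Ky_2}\le y_1+24q\sqrt M$$
there. Adding the loss on peaked points gives at most $7q^3(\sqrt M+1)$. ∎

**Proof of Theorem 2.** Fix an optimal $\pi^\star\in\Pi$ and a seed for it. With probability $1-o(1)$, Lemma 2 holds in every block for the restriction of $\pi^\star$. We have $\sum_g\|\lambda_g\|_1\le sm$. By Markov's inequality, $\sum_g\|N_g\|_1\le16sm$ with probability at least $15/16$.

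Call a block *exposed* if its true share belongs to $L_g$. Let $i^\star$ be the first segment with at least $2qK^2$ exposed blocks, and put $i^\star=K+1$ if there is none. We bound the loss of the best candidates against $\pi^\star$, with all rewards scaled by $m$.

1. *Blocks after segment $i^\star$.* Phase II finds the true key $z_{i^\star}$. The restriction of $\pi^\star$ is then a candidate, so nothing is lost.
2. *Unexposed blocks before segment $i^\star$.* By Lemma 2(ii) and Cauchy–Schwarz, the total loss is at most
$$7q^3\big(\sqrt{16nsm}+n\big)\le28\sqrt{dsm}+d.$$
3. *The remaining blocks.* There are at most $K\cdot2qK^2+K^3\le3qn/K$ of these. By Lemma 2(i) and Cauchy–Schwarz, the total loss is at most $4\sqrt{3qnsm}$.

The $\mathrm{poly}(q)$ candidates are independent of $S_3$. By Lemma 4 with parameter $\sqrt q$, selecting among them loses at most $\sum_g4\sqrt{q\|\lambda_g\|_1}\le4\sqrt{qnsm}$. On the free points, the algorithm performs ERM over $2^d$ maps. By Lemma 4 with parameter $\sqrt d$, it loses at most $4\sqrt{dsm}$ there. These applications fail with total probability $o(1)$.

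Since $d=q^6n$, the losses sum to at most $33\sqrt{dsm}+d$. Dividing by $m$ completes the proof. ∎

## C Proofs for Section 5

### C.1 Proof of Theorem 3

Condition on the learner's coins. In round $t$ it plays $a_t=\pi_t(x_t)$, where the map $\pi_t$ is determined by the past, and observes a bit $o_t$. Define
$$I_k(u,a)=\mathbf 1\{a_{\le k}=f_{\sigma,\mathbf w}(u)_{\le k}\},\qquad p_k(u,a)=\theta+\frac\gamma K\big(q^kI_k(u,a)-1\big)$$
for $0\le k\le\ell$, with $I_0=1$. All these means lie in $(0,1)$. The null mean is $p_0$ and the planted mean is $p_\ell$. With $\phi_w$ defined from the table $\tau_j$, and $a^{(j)}$ denoting the $j$-th symbol of $a$,
$$p_j-p_{j-1}=\frac{\gamma q^j}K\,I_{j-1}(u,a)\,\phi_{w_{v_j(u)}}(u,a^{(j)}).\tag{5}$$
When $I_{j-1}=1$, we have $\theta\le p_{j-1}\le\theta+1/q\le1/2$, and so $p_{j-1}(1-p_{j-1})\ge\theta/2$. Set
$$\kappa_j=\frac{2\gamma^2q^{2j}}{\theta K^2},\qquad\nu_j=\frac{2T}{nq^{2(j-1)}}.$$
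The hypothesis on $T$ says exactly that $\kappa_j\nu_j\le1$.

**Truncated experiments.** For a node $v$ of level $j$, let
$$\rho_t(v)=\frac1{nq^{j-1}}\,\mathbb E_{u\sim U_v}\big[I_{j-1}(u,\pi_t(g,u))\big].$$
This is the conditional probability that round $t$ reaches $v$ with the first $j-1$ symbols correct. It depends only on the past transcript and the pads of the strict ancestors of $v$. Call $v$ *live* at time $t$ if $\sum_{t'\le t}\rho_{t'}(v)\le\nu_j$. On every outcome,
$$\sum_{t\le T}\kappa_j\,\rho_t(v)\,\mathbf 1\{v\text{ is live at time }t\}\le1.\tag{6}$$

For a set $B\subseteq V$ closed under taking ancestors, define an experiment $\mathbb P_B$ as follows. Draw all pads uniformly. At context $(g,u)$ in round $t$, use the mean $p_k(u,a_t)$, where $k\ge0$ is the largest index such that $v_1(u),\dots,v_k(u)$ are all in $B$ and live. The means outside $g$ are unchanged.

Under $\mathbb P_B$, the law of the transcript depends on the pads only through $\mathbf w_B$. The experiment $\mathbb P_\emptyset$ is the null experiment.

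**Step 1: removing one node.** Let $v\in B$ have level $j$ and no child in $B$. Put $B'=B\setminus\{v\}$ and condition on $\mathbf w_{B'}$. Expectations in this step are under $\mathbb P_{B'}$.

Let $\Lambda_t(w)$ be the likelihood ratio of the first $t$ rounds under $\mathbb P_B$ with $w_v=w$, relative to $\mathbb P_{B'}$. Let $J_t$ indicate that $x_t=(g,u_t)$ with $u_t\in U_v$, that $v$ and its ancestors are live, and that $I_{j-1}(u_t,a_t)=1$. The two experiments differ in round $t$ only if $J_t=1$, and $J_t$ does not depend on $w$. By (5),
$$\frac{\Lambda_t(w)}{\Lambda_{t-1}(w)}=1+Z_t\,\phi_w(u_t,a_t^{(j)}),\qquad Z_t=J_t\,\frac{\gamma q^j}K\cdot\frac{o_t-p_{j-1}}{p_{j-1}(1-p_{j-1})}.$$
Given the past and $x_t$, the variable $Z_t$ has mean zero and second moment at most $\kappa_jJ_t$. Since $|\phi_w|\le1$, Lemma 5 and (6) give $\mathbb E\Lambda_t(w)^2\le e$.

The likelihood ratio for uniform $w_v$ is the martingale $\bar\Lambda_t=\frac1W\sum_w\Lambda_t(w)$. To bound its squared increment, replace the term for the chosen symbol $a_t^{(j)}$ by the sum over all symbols. By (P2),
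$$\mathbb E\big[(\bar\Lambda_t-\bar\Lambda_{t-1})^2\mid\text{past}\big]\le\frac{\kappa_j}{nq^{j-1}}\Big\|\frac1W\sum_w\Lambda_{t-1}(w)\phi_w\Big\|_v^2\le\frac{2\kappa_j}{nq^{j-1}W^2}\sum_w\Lambda_{t-1}(w)^2.$$
Martingale increments are orthogonal, so
$$\mathbb E(\bar\Lambda_T-1)^2\le\frac{2e\,\kappa_jT}{nq^{j-1}W}=\frac{e\,\kappa_j\nu_jq^{j-1}}W\le\frac KW.$$
Thus the laws of $(\mathbf w_{B'},\text{transcript})$ under $\mathbb P_B$ and $\mathbb P_{B'}$ are within total variation distance $\sqrt{K/W}$. Removing nodes from the bottom up, we obtain for every ancestor-closed $B$
$$\mathrm{TV}(\mathbb P_V,\mathbb P_B)\le|V|\sqrt{K/W}\quad\text{as laws of }(\mathbf w_B,\text{transcript}).\tag{7}$$

**Step 2: budgets under the null.** Fix $v$ of level $j$, and let $E_v$ be the event that $v$ is not live at time $T$. Under $\mathbb P_\emptyset$, the pads are independent of the transcript. Condition on the transcript. For $0\le i<j$, set
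$$\alpha_i=\frac1T\sum_{t\le T}\mathbb E_{u\sim U_v}\big[I_i(u,\pi_t(g,u))\big].$$
Then $\alpha_0=1$, and $E_v$ is the event $\alpha_{j-1}>2q^{-(j-1)}$.

For $1\le i<j$, let $w$ be the pad of the level-$i$ ancestor of $v$, and define $\phi_w$ from $\tau_i$. Then
$$\alpha_i-\frac{\alpha_{i-1}}q=\langle\psi,\phi_w\rangle_v,\qquad\psi(u,c)=\frac1T\sum_{t\le T}I_{i-1}(u,\pi_t(g,u))\,\mathbf 1\{\pi_t(g,u)^{(i)}=c\}.$$
The function $\psi$ does not depend on $w$, and $\|\psi\|_v\le1$. By (P2), $\mathbb E(\alpha_i-\alpha_{i-1}/q)^2\le2/W$. Moreover,
$$\alpha_{j-1}-q^{-(j-1)}=\sum_{i=1}^{j-1}q^{-(j-1-i)}\Big(\alpha_i-\frac{\alpha_{i-1}}q\Big).$$
The coefficients sum to at most $2$, so by Minkowski's inequality the left side has second moment at most $8/W$. Markov's inequality gives
$$\mathbb P_\emptyset(E_v)\le\frac{8q^{2(j-1)}}W\le\frac{8K^2}{q^2W}.\tag{8}$$

**Step 3: budgets under $\mathbb P_V$.** Let $B$ be the set of strict ancestors of $v$. Let $\Lambda$ be the likelihood ratio of $\mathbb P_B$ to $\mathbb P_\emptyset$, on pads and transcript jointly. Given the pads, the past and the context, a round in which $\mathbb P_B$ uses $p_k$ has $\chi^2$-divergence
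$$\frac{(p_k-\theta)^2}{\theta(1-\theta)}\le\frac{2\gamma^2}{\theta K^2}(q^kI_k-1)^2\le\sum_{i=1}^k\kappa_iI_{i-1}.$$
For $k=0$, all three expressions vanish. For $k\ge1$, the last inequality uses the term $i=k$ when $I_k=1$, and the term $i=1$ when $I_k=0$.

Each index $i\le k$ corresponds to a live node $v_i(u)\in B$. Average over the context and apply (6) to each of the at most $\ell$ nodes of $B$. Lemma 5 then gives $\mathbb E_\emptyset\Lambda^2\le e^\ell$. By Cauchy–Schwarz and (8),
$$\mathbb P_B(E_v)\le\sqrt{e^\ell\,\mathbb P_\emptyset(E_v)}\le K/\sqrt W.$$
The event $E_v$ depends only on $\mathbf w_B$ and the transcript. Hence (7) yields
$$\mathbb P_V(E_v)\le\frac{K+|V|\sqrt K}{\sqrt W}.$$

**Step 4: removing the truncation.** The planted experiment and $\mathbb P_V$ give the same probability to every outcome (pads and transcript) outside $\bigcup_vE_v$. Their distance is therefore at most $\sum_v\mathbb P_V(E_v)$. Adding (7) for $B=\emptyset$ and using $|V|\le2K/q$, the planted and null transcripts are within
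$$\frac{|V|K+|V|^2\sqrt K+|V|\sqrt K}{\sqrt W}\le\frac{K^3}{\sqrt W}=K^{-5}.\qquad∎$$

### C.2 Proof of Theorem 4

**Hard distributions.** Put $s'=\lceil s/4\rceil$, $\theta=s'/K$ and $\gamma=4\varepsilon$. Then $s'\le s$, $1/K\le\theta\le1/4$ and $\gamma\le1/2$.

For a seed $z_0$, plant each block with the map that $z_0$ assigns to it. At every context, the means (2) lie in $[0,1]$ and sum to the integer $s'$. They are therefore the means of a random binary vector with exactly $s'$ ones. This defines an $s$-sparse distribution $\mathcal D_{z_0}$. A policy with seed $z_0$ has reward $\theta+\gamma(1-1/K)\ge\theta+3\varepsilon$ under it.

**From a learner to a test.** Suppose a learner of size $K^c$ succeeds with at most $sKn/(300q^2\varepsilon^2)$ samples. Run it, then play its output for $\lceil2/\varepsilon^2\rceil$ further rounds. Accept if the average reward in these rounds is at least $\theta+\varepsilon$.

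By Hoeffding's inequality, the test accepts every $\mathcal D_{z_0}$ with probability at least $2/3-e^{-4}$. When all blocks are null, it accepts with probability at most $e^{-4}$. The gap exceeds $1/2$. The test has size $\mathrm{poly}(q)$, and its total number of rounds is at most
$$\frac{sKn}{256q^2\varepsilon^2}\le\frac{\theta K^2n}{4q^2\gamma^2}.$$

**Hybrids.** For $0\le i\le K$, let $H_i$ be the experiment in which segments $1,\dots,i$ are null, $z_i$ is uniform, and the later segments are planted according to the chain started at $z_i$. Then $H_0$ is $\mathcal D_{z_0}$ for a uniform seed, and $H_K$ is entirely null. We pass from $H_{i-1}$ to $H_i$ in two steps.

First, replace $G(z_{i-1})$ by a uniform string. In $H_{i-1}$ no planted block contains a share of $z_{i-1}$, so this key is used only through $G(z_{i-1})$. Given that string, a polynomial-size circuit simulates the experiment and the test, up to an exponentially small error in sampling the rewards. By Fact 1, the acceptance probability changes by at most $K^{-2}$.

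Now $z_i$ and the pads of segment $i$ are independent and uniform. Make the blocks of this segment null one at a time. For each block, condition on $z_i$ and on the pads of the segment's other blocks. This fixes the block's share and all means outside it, and leaves its own pads uniform. By Theorem 3, each replacement changes the acceptance probability by at most $K^{-5}$. After $K^3$ replacements we reach $H_i$.

The acceptance probabilities under $H_0$ and $H_K$ thus differ by at most $K(K^{-2}+K^3\cdot K^{-5})=2/K$. This contradicts the gap of $1/2$. Substituting $n=d/q^6$ gives the theorem. ∎

## D Technical lemmas

**Lemma 3.** *If $X$ is binomial with mean $\mu$, then $\Pr[|\sqrt X-\sqrt\mu|>\beta]\le2e^{-\beta^2}$ for all $\beta>0$.*

*Proof.* The case $\mu=0$ is trivial. Otherwise, the Chernoff bound for either tail at threshold $x>0$ is $\exp(-x\ln(x/\mu)+x-\mu)$. Since $\ln y\le y-1$, we have $x\ln(x/\mu)=-2x\ln\sqrt{\mu/x}\ge2x-2\sqrt{x\mu}$. The bound is therefore at most $\exp(-(\sqrt x-\sqrt\mu)^2)$. ∎

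**Lemma 4.** *Fix a set of contexts and a finite class $\mathcal C$ of maps from it to $\mathcal A$. Draw $m$ i.i.d. samples with binary rewards. Let $\lambda(f)$ be the expected total reward of $f$ on the samples that fall in this set, and let $\hat f$ maximize the observed total. For any parameter $\beta>0$, with probability at least $1-2|\mathcal C|e^{-\beta^2}$, every $f\in\mathcal C$ satisfies*
$$\lambda(f)-\lambda(\hat f)\le\min\big\{\lambda(f),\,4\beta\sqrt{\lambda(f)}\big\}.$$

*Proof.* Each observed total is binomial. Lemma 3 and a union bound give $\sqrt{\lambda(\hat f)}\ge\sqrt{\lambda(f)}-2\beta$. If the right side is nonnegative, square both sides. Otherwise $\lambda(f)\le2\beta\sqrt{\lambda(f)}$. In both cases $\lambda(\hat f)\ge0$. ∎

**Lemma 5.** *Let $\Lambda_t>0$ be an adapted process with $\Lambda_0=1$. Suppose $\mathbb E[(\Lambda_t/\Lambda_{t-1})^2\mid\text{past}]\le1+c_t$, where $c_t\ge0$ is determined by the past and $\sum_{t\le T}c_t\le C$ on every outcome. Then $\mathbb E\Lambda_t^2\le e^C$ for all $t\le T$.*

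*Proof.* The process $\Lambda_t^2\exp(-\sum_{t'\le t}c_{t'})$ is a supermartingale starting at $1$, and it is at least $e^{-C}\Lambda_t^2$. ∎
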